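# A cryptographic barrier to fitting and forecasting subset ARMA models

Claude

*Autonomous unpublished manuscript*

Regularization methods for subset autoregressive moving-average (ARMA) models aim to match exhaustive search at a feasible cost. We show, under cryptographic assumptions, that no method does so uniformly when the orders are high. We study causal, invertible Gaussian models with orders at most $p$, at most $s$ nonzero coefficients, and spectral density between $1/2$ and $2$. The AR and MA zeros may approach the unit circle. From $2T\ge 2p$ observations, exhaustive search estimates the covariance matrix and forecasts with risk $O(s\log^2T/T)$. If local pseudorandom generators with polynomial stretch exist, then for every $r$ there are lag sets on which every polynomial-time procedure has worst-case risk at least $s^r/T$, even when it is told the true lags. If the circuit class $\mathrm{ACC}^0$ contains subexponentially secure pseudorandom functions, the lower bound becomes $p^{1-\theta}/T$ for any fixed $\theta>0$, with $s=p^{o(1)}$. Both bounds hold for $T$ between $p$ and any fixed power of $p$. The main step is an unconditional construction of subset ARMA models that imitate white noise plus weak sinusoids.

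AMS 2020 subject classifications: Primary 62M10; secondary 62M20, 68Q17.

Keywords and phrases: Computational lower bounds, Latent innovations, Oracle properties, Pseudorandomness, Sparsity.

## 1. INTRODUCTION

Let $\{y_t\}$ be the stationary solution of

$$\alpha(B)y_t=\beta(B)\epsilon_t,\qquad \alpha(z)=1+\sum_{j=1}^p\alpha_jz^j,\quad \beta(z)=1+\sum_{j=1}^p\beta_jz^j,\tag{1}$$

where $B$ is the backshift operator and the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables. In a subset model only $s$ of the $2p$ coefficients are nonzero. The statistical cost of fitting it should then be governed by $s$ rather than by $p$.

The obstacle is computation, since there are many subsets and the likelihood is not concave. Hannan and Rissanen [17] replaced the unobserved innovations by the residuals of a long autoregression. Chen and Chan [9] combined this device with the adaptive Lasso, in order to make high-order subset modelling practical, and studied oracle properties for a fixed model. Oracle properties of a Lasso-type estimator were also obtained in [8], and scalable methods for vector models were developed in [23] and [20]. For sparse autoregressions, the Lasso attains a rate of order $s\log p/T$ when the spectral density is bounded above and below [2]. This raises the question whether any feasible method has a comparable guarantee for mixed models.

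Computational lower bounds are known for other sparse problems, including principal components [4] and linear regression [6, 24]. There the difficulty lies in finding the support, and it disappears once the support is revealed. Cryptographic assumptions have been used to limit learning algorithms since [19], and [10] derived many such limits from local pseudorandom generators. A bound of this kind for nonlinear dynamical systems appears in [11], where the generator is placed in the observation map. Model (1) is scalar, linear and Gaussian, so it has no such map.

We answer the question in the negative, conditionally on either of two cryptographic assumptions. The bounds concern worst-case risk over models with spectral density in $[1/2,2]$, with no uniform gap between the zeros and the unit circle, and with $p\le T\le p^{O(1)}$. Exhaustive search has risk $O(s\log^2T/T)$ (Theorem 3.10). Under the first assumption, no polynomial-time procedure has risk bounded by a polynomial in $s$ and $\log T$, divided by $T$. Under the second, such a procedure has risk at least $p^{1-\theta}/T$ although $s=p^{o(1)}$ (Theorem 3.11). This is nearly the bound for an unrestricted ARMA$(p,p)$ model.

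Both lower bounds hold when the true lags are supplied. Thus perfect subset selection would not remove the barrier. If the innovations were supplied as well, fitting (1) would be a linear regression on $s$ variables.

## 2. PROCEDURES FOR FITTING AND FORECASTING SUBSET ARMA MODELS

We identify a model with its spectral density, normalized as

$$f(\omega)=\sigma^2\left|\frac{\beta(e^{i\omega})}{\alpha(e^{i\omega})}\right|^2,\qquad \gamma_h=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ih\omega}f(\omega)\,d\omega .$$

Let $\mathcal M(s,p)$ consist of the models (1) for which

- $\alpha$ and $\beta$ are coprime and have no zeros in $|z|\le1$;
- at most $s$ of the coefficients $\alpha_j,\beta_j$ with $j\ge1$ are nonzero;
- $1/2\le f\le2$.

For $\mathcal L\subset\{1,\dots,p\}$, let $\mathcal M_{\mathcal L}\subset\mathcal M(2|\mathcal L|,p)$ contain the models whose nonzero AR lags and nonzero MA lags both form exactly the set $\mathcal L$.

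The data are $\mathbf y=(y_1,\dots,y_{2T})^\top$, with covariance matrix $\Sigma_f$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For positive definite $\Sigma$, let $M(\Sigma)$ be the strictly lower triangular matrix such that $(M(\Sigma)\mathbf y)_t=E(y_t\mid y_1,\dots,y_{t-1})$ when $\mathbf y\sim N(0,\Sigma)$.

A procedure, possibly randomized, returns either an estimate $\hat\Sigma$ or forecasts $\hat y_t$ based on $y_1,\dots,y_{t-1}$. Its output need not come from an ARMA model. The two losses are

$$L_1(\Sigma)=\|\hat\Sigma-\Sigma\|_F^2,\qquad L_2(\Sigma)=\sum_{t=T+1}^{2T}\{\hat y_t-(M(\Sigma)\mathbf y)_t\}^2,$$

and the risks are $\mathcal R_i(f)=E_fL_i(\Sigma_f)/T$.

For covariance matrices with eigenvalues in $[1/2,2]$, squared Frobenius distance and Gaussian Kullback–Leibler divergence agree up to constant factors. Hence $\mathcal R_1$ measures lack of fit per observation. The risk $\mathcal R_2$ is the excess mean squared forecast error after a training period of length $T$.

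A procedure is *polynomial-time* if it uses $T^{O(1)}$ bit operations, and so reads $T^{O(1)}$ digits of the data. It may use advice of polynomial length, such as the set $\mathcal L$.

Our benchmark is the following exhaustive search.

I. Form the finite set $\mathcal N\subset\mathcal M(s,p)$ of Lemma 3.2 below.

II. To fit, minimize $\|\mathbf y\mathbf y^\top-\Sigma_g\|_F$ over $g\in\mathcal N$.

III. To forecast, truncate the observations and the forecasts $(M(\Sigma_g)\mathbf y)_t$, $g\in\mathcal N$, to $[-Y,Y]$, where $Y^2=20\log T$. Combine the truncated forecasts by exponential weights.

## 3. ASYMPTOTIC LIMITS OF POLYNOMIAL-TIME PROCEDURES

### 3.1 Assumptions and preliminary results

Random strings in $\{0,1\}^{m_n}$, with $m_n\to\infty$, are *pseudorandom* if the following holds for every $C$ and all large $n$. The probability that a Boolean circuit of size $m_n^C$ accepts the string is within $m_n^{-C}$ of the probability that it accepts a uniform string.

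An $\mathrm{ACC}^0$ family consists of circuits of bounded depth and size polynomial in the number of inputs. Its gates are NOT and unbounded fan-in AND, OR and counting modulo a fixed integer.

The following two assumptions are used separately.

**A1.** There are constants $d$ and $\kappa>1$ and maps $G_n:\{0,1\}^n\to\{0,1\}^{\lceil n^\kappa\rceil}$ such that each output bit depends on at most $d$ input bits, and the image of a uniform input is pseudorandom.

**A2.** There are random functions $\{0,1\}^n\to\{0,1\}$, computed by $\mathrm{ACC}^0$ circuits with common bounds on depth and size and a common modulus, whose tables of $2^n$ values are pseudorandom.

Assumption A1 is widely used in cryptography, for example in [18], and candidates are studied in [1, 14]. It requires only one secure family, so it is not contradicted by the insecure instances constructed in [16]. If A1 holds for one $\kappa>1$, composing the generator with itself gives A1 for every $\kappa$, with a larger $d$.

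Assumption A2 holds if $\mathrm{ACC}^0$ contains pseudorandom functions with subexponential security. As in [21], take the security parameter to be a large power of $n$ and fix all but $n$ inputs. A candidate is proposed in [5].

We use the following published results.

**Lemma 3.1.**

(i) [13, Corollary 2.1] *Any $K$ real polynomials of degree at most $D$ in $k\le K$ variables have at most $(8eDK/k)^k$ sign patterns in $\{-,0,+\}^K$.*

(ii) [22] *If $\mathbf y\sim N(0,\Sigma)$ and $\|\Sigma\|\le2$, then for a fixed matrix $D$, with probability at least $1-2e^{-t}$,*
$$|\mathbf y^\top D\mathbf y-\operatorname{tr}(D\Sigma)|\le C(\|D\|_F\sqrt t+\|D\|t).$$

(iii) [7, Section 3.3] *If the outcomes and the forecasts of $N$ experts lie in $[-Y,Y]$, then exponential weighting at rate $1/(8Y^2)$ has cumulative squared error at most that of the best expert plus $8Y^2\log N$.*

(iv) [3] *An $\mathrm{ACC}^0$ function of $n$ bits can be written as $h(\Pi(x))$, where $h:\mathbb Z\to\{0,1\}$ and $\Pi$ is an integer polynomial of degree at most $g$ whose absolute coefficients sum to at most $2^g$. Here $g=\lceil(\log n)^C\rceil$ for large $n$, and $C$ depends only on the depth, modulus and size bound.*

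**Lemma 3.2.** *Let $T\ge\max(p,2)$ and $1\le s\le2p$. There is a set $\mathcal N\subset\mathcal M(s,p)$ with $\log|\mathcal N|\le Cs\log T$ such that every $f\in\mathcal M(s,p)$ has some $g\in\mathcal N$ with $\|\Sigma_f-\Sigma_g\|_F\le2T^{-2}$.*

*Proof.* Fix one of the at most $(2p)^s$ sets of $s$ coefficient positions. Write $y_t=\beta(B)x_t$ with $\alpha(B)x_t=\epsilon_t$. The vector $(x_t,\dots,x_{t-p})^\top$ is a first-order autoregression with a stable companion matrix $\Phi$. Its covariance matrix $\Gamma$ satisfies
$$\Gamma-\Phi\Gamma\Phi^\top=\sigma^2e_1e_1^\top,\qquad \gamma_h=\boldsymbol\beta^\top\Phi^h\Gamma\boldsymbol\beta,$$
where $\boldsymbol\beta=(1,\beta_1,\dots,\beta_p)^\top$.

By Cramer's rule, $\gamma_h=N_h/D$ with $D=\det(I-\Phi\otimes\Phi)>0$. For $h<2T$, both $N_h$ and $D$ are polynomials of degree $O(T^2)$ in the $s$ coefficients and $\sigma^2$. The signs of
$$N_h-kT^{-3}D,\qquad 0\le h<2T,\quad |k|\le2T^3,$$
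determine each $\gamma_h$ to within $T^{-3}$. Keep one model for each sign pattern that occurs, and apply Lemma 3.1(i). □

Let $\operatorname{low}(X)$ denote the strictly lower triangular part of a $2T\times2T$ matrix $X$, and put $N_T=\lceil\log_22T\rceil$.

**Lemma 3.3.** *Let $E,E'$ be symmetric with $\|E\|,\|E'\|\le\tau\le1/(2N_T)$, and let $D=M(I+E)-M(I+E')$. Then*
$$\|D\|\le4\tau N_T,\qquad \|D\|_F\le4\|E-E'\|_F,$$
$$\|D-\operatorname{low}(E-E')\|_F\le6\tau N_T\|E-E'\|_F .$$

*Proof.* Repeated bisection splits $\operatorname{low}(X)$ into $N_T$ matrices, each made of submatrices of $X$ with disjoint rows and columns. Hence $\|\operatorname{low}(X)\|\le N_T\|X\|$.

For $M=M(I+E)$ the normal equations read $M=\operatorname{low}(E-ME)$. Thus $\|M\|\le\tau N_T(1+\|M\|)$, so $\|M\|\le2\tau N_T\le1$. The same holds for $M'=M(I+E')$, which gives the first bound. Subtraction gives
$$D=\operatorname{low}(E-E')-\operatorname{low}(DE)-\operatorname{low}\{M'(E-E')\}.$$
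Since $\operatorname{low}$ contracts the Frobenius norm, the second bound follows, and then the third. □

### 3.2 Imitating weak sinusoids

Let $P\ge3$ be odd and put $\omega_j=2\pi j/P$ for $j\in\mathbb Z_P$. A *frame* consists of $P$, an integer $R\ge1$, a set $\mathcal K\subset\{0,\dots,P-1\}$ containing $0$, and residues $j_1,\dots,j_m$ such that the $2m$ residues $\pm j_e$ are distinct.

For $Z\in\{0,1\}^m$, put $Z(\pm j_e)=Z_e$ and $Z(j)=0$ for all other $j$. The frame *encodes* $Z$ if

$$Z(j)=F(|\ell(j)|),\qquad \ell(j)=\sum_{k\in\mathcal K}\hat\ell_ke^{ik\omega_j},\tag{2}$$

for some odd function $\ell:\mathbb Z_P\to\{-R,\dots,R\}$ and some $F:\{0,\dots,R\}\to\{0,1\}$.

For $\lambda>0$ and $T\ge P$, define

$$\Sigma_Z=I+E_Z,\qquad (E_Z)_{tt'}=\frac\lambda T\sum_{j\in\mathbb Z_P}Z(j)e^{i(t-t')\omega_j}.\tag{3}$$

This is the covariance matrix of white noise plus independent Gaussian sinusoids at the frequencies selected by $Z$.

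We shall approximate $\Sigma_Z$ by a subset ARMA model. Near each $\omega_j$ we place a cluster of poles and zeros that is too narrow for the sample to resolve, so the data reveal only its net spectral mass. The number $\ell(j)$ enters the AR and MA polynomials linearly, which keeps them sparse. The mass depends on $\ell(j)$ nonlinearly, and we make it proportional to $F(|\ell(j)|)$.

Throughout this subsection $J\ge2$ is an integer, $\nu=2J+2$, and the positive constants $c,C$ depend only on $J$. The symbol $\oint$ denotes the mean over the unit circle. For $\Lambda\in\mathbb C$, put

$$U_\Lambda(u)=\frac{2u+\Lambda(1-u)}{2+\Lambda(1-u)}=1-\frac2{v+1+\Lambda},\qquad v=\frac{1+u}{1-u}.\tag{4}$$

For real $l$, the function $U_{il}$ is a Blaschke factor. It is analytic on the closed disc, has modulus one on the circle, and vanishes at $c_l=-il/(2-il)$.

The first lemma stores the table $F$ in a rational function, by classical Blaschke interpolation [12].

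**Lemma 3.4.** *Let $Q(u)=\prod_{l=-R}^R\{2+il(1-u)\}$, a real polynomial with no zeros in $|u|\le1$. There is a function $V$ such that $QV$ is a real polynomial of degree at most $2R+2$, $|V|\le CR^3$ on the closed disc, and*
$$\oint V\,\overline{U_{il}}=F(|l|),\qquad l=-R,\dots,R.$$

*Proof.* Put $B_l=\prod_{l'\ne l}U_{il'}$, with $l'$ ranging over $-R,\dots,R$. At $u=c_l$ we have $v=1-il$, so
$$|U_{il'}(c_l)|=\{1+4/(l-l')^2\}^{-1/2}.$$
Therefore $|B_l(c_l)|\ge\prod_{h\ge1}(1+4/h^2)^{-1}>0$. Define
$$V(u)=uW(u),\qquad W=\sum_{l=-R}^R\frac{F(|l|)}{(1-c_l)^2}\,\frac{B_l}{B_l(c_l)}.$$

Since $|1-c_l|^{-2}=1+l^2/4$, the bound on $V$ follows, and the degree bound is immediate. Conjugating coefficients interchanges the terms $l$ and $-l$, so $QV$ is real. Finally,
$$U_{il}(u)=\bar c_l+(1-\bar c_l)^2\frac{u}{1-\bar c_lu},$$
which gives $\oint V\overline{U_{il}}=(1-c_l)^2W(c_l)=F(|l|)$. □

Next we construct one cluster. Parametrize the circle by $\zeta=(1+ix)/(1-ix)$, $x\in\mathbb R$. As in the construction of a higher-order kernel, let $q$ be the real polynomial of degree below $J$ such that

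$$\int_{\mathbb R}x^k\frac{q(x)}{(1+x^2)^\nu}\,dx=\pi\,1\{k=0\},\qquad 0\le k<J.\tag{5}$$

The matrix of this linear system is positive definite, so $q$ exists and is unique. By symmetry it is even. Put
$$a(\zeta)=\{(1+\zeta)/2\}^\nu=(1-ix)^{-\nu},\qquad b(\zeta)=q(x)a(\zeta).$$
Because $x^2=-(\zeta-1)^2/(\zeta+1)^2$, both are real polynomials in $\zeta$ of degree at most $\nu$, divisible by $(1+\zeta)^{J+2}$.

Let $0<\delta\le cR^{-3}$. The Fejér–Riesz theorem gives a real polynomial $A$ of degree at most $\nu$, with no zeros in the closed disc, such that

$$|A|^2=1-\delta^2\Big(|a|^2\oint|V|^2+|b|^2\Big)\qquad\text{for }|\zeta|=1.\tag{6}$$

The maximum principle, applied to $A$ and $1/A$, gives $1-C\delta^2R^6\le|A|^2\le1$ throughout the disc. Define
$$\Psi_\Lambda(\zeta,u)=A(\zeta)+\delta u\{a(\zeta)V(u)+b(\zeta)U_\Lambda(u)\},$$
$$\phi_l(x)=|\Psi_{il}(\zeta,\zeta^\nu)|^2-1.$$

**Lemma 3.5.** *For integers $|l|\le R$, we have $|\phi_l(x)|\le C(1+|x|)^{-J-2}$ and*
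$$\int_{\mathbb R}x^k\phi_l(x)\,dx=2\pi\delta^2F(|l|)\,1\{k=0\},\qquad 0\le k<J.$$

*Proof.* The decay follows from (6), from $\delta|V|\le C$, and from $|a|+|b|\le C(1+|x|)^{-J-2}$.

For $|\zeta|=|u|=1$, expand $|\Psi_{il}(\zeta,u)|^2-1$ as a finite sum of products $\tau(\zeta)g(u)$. Each $g$ is continuous. Each $\tau$ is a Laurent polynomial with exponents in $[-\nu,\nu]$, divisible by $(1+\zeta)^{J+2}$. The change of variables from $x$ to $\zeta$ gives
$$\int x^k\tau(\zeta)g(\zeta^\nu)\,dx=\pi\oint\tilde\tau(\zeta)g(\zeta^\nu),\qquad \tilde\tau(\zeta)=\frac{4\zeta(\zeta-1)^k}{i^k(1+\zeta)^{k+2}}\,\tau(\zeta).$$

Here $\tilde\tau$ is a Laurent polynomial with exponents strictly between $-\nu$ and $\nu$. The Fourier coefficients of $g(\zeta^\nu)$ are supported on multiples of $\nu$. Hence we may replace $g(\zeta^\nu)$ by $\oint g$. In other words, the required moments are unchanged if we first average over $u$ as a separate variable.

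Both $uV$ and $uU_{il}$ have mean zero, and $|U_{il}|=1$. By (6) and Lemma 3.4, the average of $|\Psi_{il}|^2-1$ over $u$ is
$$2\delta^2\operatorname{Re}\Big(a\bar b\oint V\overline{U_{il}}\Big)=2\delta^2F(|l|)\frac{q(x)}{(1+x^2)^\nu}.$$
Now apply (5). □

We also need a sparse polynomial that is almost constant across each cluster.

**Lemma 3.6.** *Let $\ell$ be as in (2). There are a number $1\le H\le CR\log P$ and a real polynomial $\Lambda(z)$, with exponents in $\mathcal K+P\{0,\dots,J-1\}$, such that*
$$|\Lambda(z)|\le H,\qquad |\Lambda(z)-i\ell(j)|\le H|z^P-1|^J$$
*whenever $|z|\le1$ and $|\arg z-\omega_j|\le\pi/P$.*

*Proof.* The polynomial $\Lambda_0(z)=i\sum_k\hat\ell_kz^k$ is real, because $\ell$ is real and odd. It takes the value $i\ell(j)$ at $e^{i\omega_j}$. On the circle, the $j$th Lagrange basis polynomial is bounded by $\min\{1,2/(P|z-e^{i\omega_j}|)\}$. Thus
$$H_0:=\max_{|z|\le1}|\Lambda_0(z)|\le CR\log P.$$
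The maximum principle also gives $|\Lambda_0(z)|\le|z|^PH_0$ for $|z|\ge1$.

For $|z|\le1$, consider the expansion
$$\Lambda_0\{z(1+\tau)^{-1/P}\}=\sum_{r\ge0}\Lambda_r(z)\tau^r.$$
The left side is bounded by $2H_0$ on $|\tau|\le1/2$, so $|\Lambda_r(z)|\le2^{r+1}H_0$. Each $\Lambda_r$ is a real polynomial with exponents in $\mathcal K$. Set
$$\Lambda(z)=\sum_{r<J}\Lambda_r(z)(z^P-1)^r,$$
so that $|\Lambda|\le CH_0$ on the closed disc.

If $|z^P-1|\le1/4$, the full series at $\tau=z^P-1$ equals $\Lambda_0(e^{i\omega_j})$, and its tail is at most $2^{J+2}H_0|z^P-1|^J$. If $|z^P-1|>1/4$, the second bound holds after enlarging the constant. □

**Proposition 3.7.** *Given a frame, put $r_0=\nu(2R+5)+J$ and*

$$\mathcal L=(\mathcal K+P\{0,\dots,r_0\})\setminus\{0\}.\tag{7}$$

*Let $T\ge P$, $0<\delta\le c(R\log P)^{-3}$ and $\lambda=2\delta^3$. For every $Z$ encoded by the frame, there is $f_Z\in\mathcal M_{\mathcal L}$ with*
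$$\sup_\omega|f_Z(\omega)-1|\le C\delta R^3,\qquad \|\Sigma_{f_Z}-\Sigma_Z\|_F\le CP\delta^{J+1}.$$

*Proof.* Put $\eta=\delta P/T\le\delta$, and define
$$w=z^P,\qquad X=\frac{1-w}{\eta(1+w)},\qquad \zeta=\frac{1-X}{1+X},\qquad u=\zeta^\nu.$$
The map $w\mapsto\zeta$ is an automorphism of the closed disc. Our transfer function is
$$\psi(z)=\Psi_{\Lambda(z)}(\zeta,u).$$

*Causality and invertibility.* With $v$ as in (4), we claim that

$$|v+1+\Lambda(z)|\ge1/2\qquad\text{for }|z|\le1,\ u\ne1.\tag{8}$$

This is clear if $|v+1|\ge2H$. Otherwise, since $v+1=2/(1-u)$ and $\nu$ is even,
$$\frac1H\le|1-u|\le\nu|1+\zeta|=\frac{2\nu}{|1+X|}.$$
As $\operatorname{Re}X\ge0$, this gives $|X|\le2\nu H$, and hence $|1-w|\le4\nu\delta H$. For small $c$, Lemma 3.6 then places $\Lambda(z)$ within $1/2$ of the imaginary axis. Since $\operatorname{Re}(v+1)\ge1$, (8) follows.

Consequently $2+\Lambda(z)(1-u)$ has no zeros in the closed disc, and $|U_{\Lambda(z)}(u)|\le5$ there. Thus $\psi$ is analytic on the closed disc and satisfies
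$$\big||\psi|-1\big|\le C\delta R^3\le1/4.$$

*Sparsity.* Define
$$\tilde\alpha(z)=\{\eta(1+w)+1-w\}^{\nu(2R+5)}\,Q(u)\,\{2+\Lambda(z)(1-u)\},\qquad \tilde\beta=\tilde\alpha\psi.$$
Both $Q(u)\{2+\Lambda(1-u)\}$ and its product with $\Psi_\Lambda(\zeta,u)$ are affine in $\Lambda$ and polynomial in $\zeta$, of degree at most $\nu(2R+5)$. So $\tilde\alpha$ and $\tilde\beta$ each have the form $g_0(w)+\Lambda(z)g_1(w)$, with real polynomials $g_0,g_1$ of at most that degree. Their exponents therefore lie in $\mathcal L\cup\{0\}$.

Neither polynomial vanishes in the closed disc. Dividing each by its constant term and taking $\sigma^2=\psi(0)^2$ gives a model (1) with $f=|\psi|^2$.

*Covariances.* On the arc $\omega=\omega_j+\varphi/P$, $|\varphi|<\pi$, put $x=\tan(\varphi/2)/\eta$. Then $\zeta=(1+ix)/(1-ix)$ and $|w-1|\le2\delta|x|$. By (4), (8) and Lemma 3.6,
$$|U_{\Lambda(z)}(u)-U_{i\ell(j)}(u)|\le4H(2\delta|x|)^J.$$
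Using $\delta H\le1$ and the decay of $b$, we obtain

$$|f(\omega)-1-\phi_{\ell(j)}(x)|\le C\delta^J(1+|x|)^{-2}.\tag{9}$$

Changing variables on each arc gives

$$\gamma_h-1\{h=0\}=\frac{\delta}{\pi T}\sum_je^{ih\omega_j}\int_{\mathbb R}\{f(\omega)-1\}\,K_h(\delta x)\,dx,\tag{10}$$

where
$$K_h(t)=\frac{\exp\{2i(h/P)\arctan(Pt/T)\}}{1+(Pt/T)^2}.$$

For $|h|\le2T$ and $P\le T$, the function $K_h$ and its first $J$ derivatives are bounded by $C$ on $\mathbb R$. Also $K_h(0)=1$. Hence $K_h(\delta x)$ equals a polynomial of degree below $J$, with constant term one, plus a remainder of modulus at most $C\delta^J|x|^J$.

By (9) and Lemma 3.5, the $j$th integral in (10) equals $2\pi\delta^2Z(j)+O(\delta^J)$. Each entry of $\Sigma_f-\Sigma_Z$ is therefore $O(P\delta^{J+1}/T)$, which gives the Frobenius bound.

*Exact lags and coprimality.* Regard the coefficients at the lags in $\mathcal L$ as free parameters. The resultant of $\alpha$ and $\beta$ is not identically zero, as the pair $1+z^k/2$, $1+z^k/3$ with $k=\max\mathcal L$ shows. An arbitrarily small perturbation therefore makes the resultant and all these coefficients nonzero. It preserves the absence of zeros in the closed disc and, after enlarging $C$, both bounds. Since $9/16\le f\le25/16$, the perturbed model belongs to $\mathcal M_{\mathcal L}$. □

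### 3.3 Risk bounds

We first show that pseudorandom strings can be encoded with few lags. We then show that a uniform string cannot be learned from a sample with covariance (3).

**Lemma 3.8.** *Under A1 or A2, there are nonrandom frames, indexed by $n$, and pseudorandom strings $Z\in\{0,1\}^m$, every realization of which is encoded by the corresponding frame. Their parameters are as follows.*

(i) *Under A1, $|\mathcal K|\asymp n^d$, $P\asymp n^{d^2}$, $m\asymp n^{\kappa d}$ and $R=O(1)$.*

(ii) *Under A2, $m=2^n$, $P=2^{n+o(n)}$, and $|\mathcal K|$ and $R$ are $2^{o(n)}$.*

*Proof.* Both parts use the same construction. Take distinct primes $n_1,\dots,n_D>3$, and put $\mathcal X=\prod_i\mathbb Z_{n_i}$ and $P=3\prod_in_i$. Identify $\mathbb Z_P$ with $\mathbb Z_3\times\mathcal X$.

Suppose $Z$ is indexed by a fixed set $\mathcal X_0\subset\mathcal X$. Suppose also that $\ell_0:\mathcal X\to\{1,\dots,R\}$ is a sum of functions of at most $g$ coordinates each, and that $F(\ell_0(\xi))$ equals $Z_\xi$ on $\mathcal X_0$ and zero elsewhere. Put
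$$\ell(\pm1,\xi)=\pm\ell_0(\pm\xi),\qquad \ell(0,\xi)=0,\qquad F(0)=0.$$
Then (2) holds with $j_\xi=(1,\xi)$, $\xi\in\mathcal X_0$, where $\mathcal K$ indexes the characters that are nontrivial on at most $g$ of the factors $\mathbb Z_{n_i}$. In particular,
$$|\mathcal K|\le3(1+D\max_in_i)^g.$$

(i) Write $[n]=\{1,\dots,n\}$. Each output of $G_n$ is a Boolean predicate applied to a tuple of inputs indexed by an element of $[n]^d$. For large $n$, no two outputs share both the predicate and the tuple, since they would always be equal. Keep the outputs with the most frequent predicate. This gives a pseudorandom generator $G$ with a single predicate, whose outputs are indexed by a set $\mathcal E\subset[n]^d$ with $|\mathcal E|\asymp n^\kappa$.

Start with a uniform binary array $x$ indexed by $[n]^d$. Apply $G$ to every line parallel to the first axis, then to every line parallel to the second, and so on. The final array $Z$ is indexed by $\mathcal E^d$.

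The array $Z$ is pseudorandom by a hybrid argument, as in [15]. Indeed, one round applied to a uniform array consists of polynomially many independent copies of $G$, and these can be replaced one at a time by uniform strings. The later rounds are computable by polynomial-size circuits, and there are only $d$ rounds.

View an index $\xi\in\mathcal E^d$ as a $d\times d$ matrix with rows in $\mathcal E$. By induction over the rounds, $Z_\xi$ is a fixed Boolean function of the $d^d$ bits
$$x[\xi_{1k_1},\dots,\xi_{dk_d}],\qquad k_1,\dots,k_d\in[d].$$

Take $D=d^2$ primes in $(n,2n]$, so that $\mathcal X_0=\mathcal E^d\subset\mathcal X$, and extend $x$ by zero outside $[n]^d$. To the displayed bits append $d$ more, indicating which rows of $\xi$ lie in $\mathcal E$. Let $\ell_0(\xi)-1$ be the integer with these binary digits. Each digit depends on $d$ coordinates, and together the digits determine both membership in $\mathcal X_0$ and $Z_\xi$. The construction applies with $g=d$ and $R=2^{d^d+d}$.

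(ii) Let $Z$ be the table in A2, and write $Z_x=h(\Pi(x))$ by Lemma 3.1(iv). Split the $n$ inputs into $D=\lceil\sqrt n\rceil$ blocks of at most $D$ bits. Choose $D$ primes in $(2^D,2^{D+1}]$.

Represent the values of block $i$ by distinct residues modulo $n_i$. Call the other residues spare, and read them as the zero block. Let $\mathcal X_0$ be the set of points with no spare coordinate. With $S=2^g$, put
$$\ell_0=1+S+\Pi+(2S+1)\cdot\#\{\text{spare coordinates}\}.$$
Then $\ell_0\le2S+1$ exactly on $\mathcal X_0$. Take $F(l)=h(l-S-1)$ for $1\le l\le2S+1$, and $F(l)=0$ otherwise. The construction applies with $R=(2S+1)(D+1)$. □

**Lemma 3.9.** *Suppose $T\ge P$, $\lambda\log T\to0$ and $m/\log^2T\to\infty$. Let $Z$ be uniform on $\{0,1\}^m$ and, given $Z$, let $\mathbf y\sim N(0,\Sigma_Z)$. For any procedure and $i=1,2$,*
$$\Pr\{L_i(\Sigma_Z)\le\lambda^2m/128\}\to0.$$

*Proof.* Replacing every $Z(j)$ by one in (3) gives the matrix with entries $(\lambda P/T)1\{t\equiv t'\bmod P\}$. Hence $0\preceq E_Z\preceq3\lambda I$.

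Let $\rho$ be the Hamming distance between two strings $Z$ and $Z'$. By Parseval's identity, the squares of any $P$ consecutive entries in a row of $E_Z-E_{Z'}$ sum to $2P\lambda^2\rho/T^2$. Therefore

$$\lambda^2\rho\le\|(E_Z-E_{Z'})_{t>T,\ t'\le T}\|_F^2\le\|E_Z-E_{Z'}\|_F^2\le12\lambda^2\rho.\tag{11}$$

Let $\mathbb P$ be the joint law in the lemma. Let $\mathbb Q$ be the law under which $\mathbf y\sim N(0,I)$ independently of $Z$. By (11) with $Z'=0$,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\tfrac14\max_Z\|E_Z\|_F^2\le3\lambda^2m.$$
Write $\mathcal B_i$ for the event in the lemma. The data processing inequality gives

$$\mathbb P(\mathcal B_i)\log\{1/\mathbb Q(\mathcal B_i)\}\le3\lambda^2m+\log2.\tag{12}$$

Under $\mathbb Q$, draw a second uniform string $Z'$, keeping the same data and the same output of the procedure. By Jensen's inequality, $\mathbb Q(\mathcal B_i)^2$ is at most the probability that $\mathcal B_i$ holds for both strings. Hoeffding's inequality gives $\Pr(\rho<m/4)\le e^{-m/8}$. It remains to consider a fixed pair with $\rho\ge m/4$.

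For $i=1$, the two events would imply $\|E_Z-E_{Z'}\|_F^2\le\lambda^2m/32$, contrary to (11).

For $i=2$, they imply $\|D\mathbf y\|^2\le\lambda^2m/32$, where $D$ consists of the last $T$ rows of $M(\Sigma_Z)-M(\Sigma_{Z'})$. Lemma 3.3 with $\tau=3\lambda$, together with (11), eventually gives
$$\|D\|\le12\lambda N_T,\qquad \|D\|_F^2\ge\lambda^2\rho/4\ge\lambda^2m/16.$$
For standard normal $\mathbf y$ and $t>0$,
$$E\exp(-t\|D\mathbf y\|^2)\le\exp\{-t\|D\|_F^2+t^2\|D\|^2\|D\|_F^2\}.$$
Markov's inequality with $t=1/(4\|D\|^2)$ now yields
$$\Pr\{\|D\mathbf y\|^2\le\tfrac12\|D\|_F^2\}\le\exp\{-\|D\|_F^2/(16\|D\|^2)\}\le e^{-cm/N_T^2}.$$

In both cases $\log\{1/\mathbb Q(\mathcal B_i)\}\ge c'm/N_T^2$ eventually. By (12), $\mathbb P(\mathcal B_i)=O\{N_T^2(\lambda^2+1/m)\}\to0$. □

**Theorem 3.10 (Exhaustive search).** *There is an absolute constant $C$ such that, for $T\ge\max(p,2)$ and $1\le s\le2p$, the procedure of Section 2 satisfies*
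$$\sup_{\mathcal M(s,p)}\mathcal R_1\le\frac{Cs\log T}T,\qquad \sup_{\mathcal M(s,p)}\mathcal R_2\le\frac{Cs\log^2T}T.$$

*Proof.* Fix $f$, and choose $g\in\mathcal N$ as in Lemma 3.2.

Let $\hat g$ be the minimizer in Step II, and put $D=\Sigma_{\hat g}-\Sigma_g$. Then $\|D\|\le2$ and
$$\|D\|_F^2\le2\operatorname{tr}\{D(\mathbf y\mathbf y^\top-\Sigma_g)\}.$$
Apply Lemma 3.1(ii) with a union bound over $\mathcal N$. With probability at least $1-2e^{-t}$, the right side is at most $C(\|D\|_F\sqrt{t'}+t')$, where $t'=1+t+\log|\mathcal N|$. On this event $\|D\|_F^2\le Ct'$. Integrating over $t$ proves the first bound.

For Step III, truncation cannot increase the distance between an expert's forecast and the outcome. Since $\operatorname{var}(y_t)\le2$ and $Y^2=20\log T$, restoring the untruncated outcomes adds $O(1)$ to the expected cumulative error of the combined forecast. Lemma 3.1(iii) therefore gives
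$$\sum_{t\le2T}E_f(\hat y_t-y_t)^2\le E_f\|M(\Sigma_g)\mathbf y-\mathbf y\|^2+8Y^2\log|\mathcal N|+C.$$
Subtract $E_f\|M(\Sigma_f)\mathbf y-\mathbf y\|^2$ and use the orthogonality of the prediction errors to the past. This gives
$$T\mathcal R_2(f)\le2\|M(\Sigma_g)-M(\Sigma_f)\|_F^2+Cs\log^2T.$$
Each row of $M$ solves normal equations whose matrix has eigenvalues in $[1/2,2]$. Corresponding rows thus differ by $O(T^{-2})$ in norm, and the first term is bounded. □

**Theorem 3.11 (Computational barrier).** *Suppose A1 or A2 holds, and fix $0<\theta<1$. There are integers $p_n\to\infty$ and lag sets $\mathcal L_n\subset\{1,\dots,p_n\}$, with $s_n=2|\mathcal L_n|$, that have the following property. Take any $T=T_n$ with $p_n\le T\le p_n^{O(1)}$, any polynomial-time procedure, which may be given $\mathcal L_n$, and $i\in\{1,2\}$.*

(i) *Under A1, $p_n\asymp s_n^d$ and, for all large $n$,*
$$\sup_{f\in\mathcal M_{\mathcal L_n}}\mathcal R_i(f)\ge\frac{s_n^{\kappa-\theta}}T.$$

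(ii) *Under A2, $s_n=p_n^{o(1)}$ and, for all large $n$,*
$$\sup_{f\in\mathcal M_{\mathcal L_n}}\mathcal R_i(f)\ge\frac{p_n^{1-\theta}}T.$$

*In both cases the supremum may be restricted to models with $\sup|f-1|\le p_n^{-c}$, for a constant $c>0$.*

*Proof.* Take the frames of Lemma 3.8. Put $\mu=\theta/(8d)$ in case (i) and $\mu=\theta/8$ in case (ii). Let $J=\lceil1/\mu\rceil$, let $\delta\asymp P^{-\mu}$ be a power of two, and put $\lambda=2\delta^3$. Define $\mathcal L_n$ by (7), and let $p_n=(r_0+1)P$.

The stated relations between $s_n$ and $p_n$ follow from Lemma 3.8. Let $\Delta_n$ be the numerator of the claimed lower bound. In both cases $\Delta_n\to\infty$ and

$$\Delta_n=mP^{-8\mu+o(1)}=o(\lambda^2m).\tag{13}$$

Also $T\le m^{O(1)}$, and the conditions of Lemma 3.9 hold.

Since $R=P^{o(1)}$, Proposition 3.7 applies for large $n$. Uniformly over the encoded strings $Z$, it gives
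$$\sup|f_Z-1|\le P^{-\mu+o(1)},\qquad \|\Sigma_{f_Z}-\Sigma_Z\|_F=O(\delta).$$
Lemma 3.3 then gives $\|M(\Sigma_{f_Z})-M(\Sigma_Z)\|_F=O(\delta)$. By Pinsker's inequality, $N(0,\Sigma_{f_Z})$ and $N(0,\Sigma_Z)$ are at total variation distance $O(\delta)$.

Suppose that, for infinitely many $n$, the procedure has $\mathcal R_i(f_Z)<\Delta_n/T$ for every encoded $Z$. For these $n$ and $Z$,
$$E_{f_Z}L_i(\Sigma_Z)\le2\Delta_n+O(\delta^2).$$
Markov's inequality, (13) and the total variation bound imply

$$\Pr_{\mathbf y\sim N(0,\Sigma_Z)}\{L_i(\Sigma_Z)\le\lambda^2m/512\}\to1,\tag{14}$$

uniformly over the encoded strings.

Now test an arbitrary string $Z\in\{0,1\}^m$ as follows. Form $\Sigma_Z$ from (3), simulate $\mathbf y\sim N(0,\Sigma_Z)$, and run the procedure. Accept if $L_i(\Sigma_Z)\le\lambda^2m/256$. The test uses only $Z$ and the nonrandom frame, and it never constructs $f_Z$.

The eigenvalues of $\Sigma_Z$ lie in $[1,2]$. The simulation and the matrix $M(\Sigma_Z)$ can therefore be computed to polynomially many digits in polynomial time. If we carry $T$ more digits than the procedure reads, its input agrees with that from an exact sample with probability $1-o(1)$. The rounding error in the loss is negligible compared with the gaps between the three thresholds. After its random bits are suitably fixed, the test is a circuit of size $m^{O(1)}$ that distinguishes at least as well.

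By (14), the randomized test accepts the pseudorandom string of Lemma 3.8 with probability tending to one along this subsequence. By Lemma 3.9, it accepts a uniform string with probability tending to zero. This contradicts pseudorandomness. □

Under A1, the exponent $\kappa$ may be taken as large as we wish, while $\log T=O(\log s_n)$. So no polynomial-time procedure has risk $O\{(s\log T)^r/T\}$ uniformly over the classes $\mathcal M(s,p)$, for any fixed $r$. Under A2, with $T=p_n$, exhaustive search has risk at most $T^{-1+o(1)}$, while every polynomial-time procedure has worst-case risk at least $T^{-\theta}$.

## 4. CONCLUSION

Under either assumption, parsimony and a bounded spectral density do not make a high-order ARMA model learnable in polynomial time at a rate polynomial in its number of parameters. This is so even when the lags are known, the process is close to white noise, and the sample size is any fixed power of the order. The result applies to regressions on estimated innovations, to penalized likelihood computed in polynomial time, and to forecasters that fit no model. It does not conflict with oracle theorems for a fixed model, because the hard models change with the sample size.

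The lower bounds are conditional, and they concern the worst case. The construction also uses nearly cancelling AR and MA factors with zeros at distance $o(1/T)$ from the unit circle, as arise with almost deterministic seasonality. We have not settled whether a similar barrier exists when the lags are unknown, $p$ is much smaller than $T$, and $|\alpha|$ and $|\beta|$ are each bounded above and below on the unit disc.

## REFERENCES

[1] Applebaum, B. and Lovett, S. (2018). Algebraic attacks against random local functions and their countermeasures. *SIAM Journal on Computing* **47** 52–79.

[2] Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics* **43** 1535–1567.

[3] Beigel, R. and Tarui, J. (1994). On ACC. *Computational Complexity* **4** 350–366.

[4] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*.

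[5] Boneh, D., Ishai, Y., Passelègue, A., Sahai, A. and Wu, D. J. (2018). Exploring crypto dark matter: New simple PRF candidates and their applications. *Theory of Cryptography Conference*.

[6] Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[7] Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

[8] Chan, N. H., Ling, S. and Yau, C. Y. (2020). Lasso-based variable selection of ARMA models. *Statistica Sinica* **30** 1925–1948.

[9] Chen, K. and Chan, K.-S. (2011). Subset ARMA selection via the adaptive Lasso. *Statistics and Its Interface* **4** 197–205.

[10] Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. arXiv:2101.08303.

[11] Dogariu, E., Brahmbhatt, A. and Hazan, E. (2025). Universal learning of nonlinear dynamics. arXiv:2508.11990.

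[12] Garnett, J. B. (2007). *Bounded Analytic Functions*. Springer, New York.

[13] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18** 131–148.

[14] Goldreich, O. (2000). Candidate one-way functions based on expander graphs. *Electronic Colloquium on Computational Complexity*, TR00-090.

[15] Goldreich, O., Goldwasser, S. and Micali, S. (1986). How to construct random functions. *Journal of the ACM* **33** 792–807.

[16] Hair, I. M. and Sahai, A. (2026). Expanding codes with polynomial stretch. arXiv:2604.10479.

[17] Hannan, E. J. and Rissanen, J. (1982). Recursive estimation of mixed autoregressive-moving average order. *Biometrika* **69** 81–94.

[18] Jain, A., Lin, H. and Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. *ACM Symposium on Theory of Computing*.

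[19] Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM* **41** 67–95.

[20] Paulin, D. and Elvira, V. (2026). Scalable estimation of VARMA models. arXiv:2608.06340.

[21] Razborov, A. A. and Rudich, S. (1997). Natural proofs. *Journal of Computer and System Sciences* **55** 24–35.

[22] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

[23] Wilms, I., Basu, S., Bien, J. and Matteson, D. S. (2023). Sparse identification and estimation of large-scale vector autoregressive moving averages. *Journal of the American Statistical Association* **118** 571–582.

[24] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Conference on Learning Theory* 921–948.
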